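# Limits of Weight Decay Transfer in Residual Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperparameter transfer lets a large network reuse settings tuned on a small one. DeZoort and Hanin recently gave a transfer parameterization for graph neural networks (GNNs) in which the AdamW weight decay grows with the width $D$ as $\lambda=\lambda_0\sqrt D$. We ask how much information such a network can move across a graph. We study their architecture with linear message passing, any 1-Lipschitz MLP activation, and no normalization layers. AdamW keeps each weight within $R/\sqrt D$ of its decayed initial value, where $R=O(1/\lambda_0)$. We prove that summing $m$ real features over the nodes at distance $r$ on a path, to small worst-case error, requires $R^2=\Omega(mr\log r)$ for large $r$ and $m\le e^r$. This holds at every width and depth, so at fixed $\lambda_0$ neither a larger model nor longer training removes the limit.

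Under divisibility conditions on the sizes, we determine the least $R$ as a function of the depth $L$ up to a constant factor. For deep networks on long paths with vanishing error, $R^2\sim\frac14mr\log r$. We also give a task, exactly representable at width $D\le e^L$ and depth $L$, that forces $\lambda=O(L^{-2/3})$ with no factor of $\sqrt D$. The lower bounds cover every AdamW iterate from a typical initialization. The matching upper bounds are explicit networks, and we do not show that training finds them.

## 1 Introduction

A parameterization prescribes how hyperparameters change with the width $D$ and depth $L$ of a network, so that values tuned at small scale stay useful at large scale [2, 3]. DeZoort and Hanin [1] developed one for GNNs. It multiplies residual branches by $1/L$ and uses the Adam learning rate $\eta_0/\sqrt D$. Following Ref. [4], it sets the AdamW weight decay to $\lambda_0\sqrt D$. In their experiments both $\eta_0$ and $\lambda_0$ transfer, and larger models perform better.

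For a GNN, there are two specific things one hopes to gain from scale:

1. *Channels*: a wider network can carry more features between nodes, up to order $D$.
2. *Distance*: a deeper network can carry them farther, up to $L$ hops.

We show that a transferred weight decay bounds the product of these two quantities, whatever the size of the model. All results concern the architecture of Sec. 2.2, and lower bounds on trained networks hold with high probability over the initialization. Our contributions are as follows.

- On any graph, we bound all singular values and minors of the Jacobian between distant nodes, uniformly in width and depth (Prop. 2, Cor. 4).
- For an aggregation task on a path with $m\le e^r$ real features and large distance $r$, we prove a lower bound on the size of the weights under worst-case error (Thm. 5). Explicit networks match it when $m$ is a power of four and $r$ divides $L$ (Thm. 7).
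- We deduce that fixed $\lambda_0$ allows only $mr\log r=O(\lambda_0^{-2})$, and that the task with $m=D/4$ and $r=L$ needs $\lambda=O(L^{-2/3})$ (Cor. 8).
- We extend the lower bound to mean squared error on Gaussian inputs for networks of bounded sensitivity, including the linear model of Ref. [1] (Remark 9). We show that it fails for ReLU networks on binary inputs (Remark 10).

## 2 Summary of Results

Secs. 2.1 and 2.2 define the task and the model. Secs. 2.3–2.5 describe the results, which are stated in full and proved in Sec. B. Earlier work is discussed in Sec. A.

### 2.1 Graph Notation and Task

A graph has $N$ nodes, input features $\mathbf X\in\mathbb R^{N\times n_0}$ with rows $\mathbf x_u$, and outputs $\mathbf Z\in\mathbb R^{N\times m}$. Its message passing operator $\mathbf P$ has $\mathbf P_{uv}=0$ unless $u$ and $v$ are equal or adjacent. We assume that the matrix with entries $|\mathbf P_{uv}|$ has operator norm at most one. The symmetrically degree-normalized adjacency matrix $\tilde{\mathbf A}$, with self-loops, is an example.

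We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $s_k$ for the $k$th largest singular value. Logarithms are natural. The constants $c,C>0$ are absolute, "large $r$" means above an absolute constant, and $o(1)$ refers to $r\to\infty$.

The **aggregation task** $\mathcal T(m,r,q)$ has positive integer parameters. Its graph is the path on nodes $0,\dots,N-1$, with $N=2r(q+1)+2$, $\mathbf P=\tilde{\mathbf A}$ and $n_0=m$. Each of the $2rq$ target nodes must sum the features at distance exactly $r$:

$$\mathbf y_u=\mathbf x_{u-r}+\mathbf x_{u+r},\qquad r+1\le u\le r+2rq .$$

A network **solves** the task if every target entry has error at most $1/(2q)$ for all $\mathbf X\in[-1,1]^{N\times m}$. The case $q=1$ is enough for everything except the sharp constant.

### 2.2 Base Transfer GNN

We use the minimal transfer GNN of Ref. [1] with its Adam scalings, and insert a 1-Lipschitz activation $\phi$ in the MLP. For $1\le\ell\le L$,

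$$
\begin{aligned}
\mathbf X^{(0)}&=\sqrt{D/n_0}\;\mathbf X\mathbf W^{(0)},\\
\tilde{\mathbf X}^{(\ell)}&=\mathbf X^{(\ell-1)}+\frac1{L\sqrt D}\,\mathbf P\mathbf X^{(\ell-1)}\tilde{\mathbf W}^{(\ell)},\\
\mathbf X^{(\ell)}&=\tilde{\mathbf X}^{(\ell)}+\frac1{L\sqrt{4D}}\,\phi\Big(\frac1{\sqrt D}\tilde{\mathbf X}^{(\ell)}\mathbf W^{(\ell)}_1\Big)\mathbf W_2^{(\ell)},\\
\mathbf Z&=\frac1{\sqrt D}\,\mathbf X^{(L)}\mathbf W^{(L+1)} .
\end{aligned}
\tag{1}
$$

The MLP has $4D$ hidden units. Residual weights are initialized iid from $\mathcal N(0,1)$, and encoder and decoder weights from $\mathcal N(0,1/D)$.

Call a parameter vector **regular** if, for all $\ell$,

$$\|\mathbf W^{(0)}\|\le3\sqrt{n_0},\quad\|\tilde{\mathbf W}^{(\ell)}\|\le3\sqrt D,\quad\|\mathbf W_1^{(\ell)}\|,\|\mathbf W_2^{(\ell)}\|\le4\sqrt D,\quad\|\mathbf W^{(L+1)}\|\le3\sqrt m .$$

A standard Gaussian $p\times p'$ matrix has norm above $\sqrt p+\sqrt{p'}+\sqrt D$ with probability at most $e^{-D/2}$ [16]. The initialization is therefore regular with probability at least $1-(3L+2)e^{-D/2}$.

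A network has **radius** $R$ if its parameters can be written as $\theta_{\rm reg}+\Delta$ with $\theta_{\rm reg}$ regular and $\|\Delta\|_\infty\le R/\sqrt D$. Under the recipe of Ref. [1], the network after $t$ AdamW steps from a regular initialization has radius

$$R=K\min\{1/\lambda_0,\ \eta_0t\},\qquad K:=\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}},\tag{2}$$

for any loss and any sequence of batches (Lemma 1). The momentum parameters are assumed to satisfy $\beta_1^2<\beta_2<1$, and $K=1$ when $\beta_1=\beta_2$. Neither $D$ nor $L$ appears in Eqn. 2.

### 2.3 Sensitivity Between Distant Nodes

Take two node sets at a large distance $r$ in any graph, and suppose $\log(m+R)=o(r)$. The Jacobian from one set to the other has at most

$$(4+o(1))\,\frac{NR^2}{r\log r}$$

singular values above $e^{-r}$ (Cor. 4).

The reason is a shared amplification budget. Message passing with $1/L$ branches attenuates a signal factorially in the distance, and only the MLP blocks can restore it. Over the whole depth, the trained part of these blocks can multiply volumes by about $e^{2R^2}$ per node. All channels share this factor.

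### 2.4 The Radius Needed for Aggregation

Define

$$\Psi(r,L):=L\big(r^{\,r/(2L+r)}-1\big).\tag{3}$$

Let $r$ be large, let $m\le e^r$ be a power of four, and let $r$ divide $L$. Let $R_*$ be the infimum of the radii of depth-$L$ networks that solve $\mathcal T(m,r,q)$, over all widths and all 1-Lipschitz activations. Thms. 5 and 7 give

$$c\,m\,\Psi(r,L)\le R_*^2\le C\,m\,\Psi(r,L).$$

| Depth | $R_*^2$ |
|---|---|
| $L=r$ | $\Theta(mr^{4/3})$ |
| $L=nr$ with $n$ fixed | $\Theta(mr^{1+1/(2n+1)})$ |
| $L\ge r\log r$ | $\Theta(mr\log r)$ |
| $L/(r\log r)\to\infty$ and $q\to\infty$ | $(\frac14+o(1))\,mr\log r$ |

Depth therefore helps until there are about $\log r$ layers per hop. After that it gains at most a constant factor.

### 2.5 Weight Decay Transfer with AdamW

With $\lambda=\lambda_0\sqrt D$, large $r$ and $m\le e^r$, an AdamW iterate can solve $\mathcal T(m,r,q)$ only if

$$m\,r\log r\le(4+o(1))\Big(1+\frac1q\Big)\frac{K^2}{\lambda_0^2}.$$

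The architecture itself can do much more. For $D$ a power of four, it represents $\mathcal T(D/4,L,1)$ exactly. When $L$ is large and $D\le e^L$, solving that task requires $\lambda=O(KL^{-2/3})$ (Cor. 8). At learning rate $\eta=\eta_0/\sqrt D$, the timescale $\tau_{\rm iter}=1/(\eta\lambda)$ must then grow at least like $\sqrt D\,L^{2/3}$. The transfer recipe holds this timescale constant.

## 3 Discussion

Our results are consistent with the experiments of Ref. [1]. Those experiments hold the task fixed, and the radius $K/\lambda_0$ may be ample for a given benchmark. The limit appears when a model is enlarged in order to carry more features or to reach farther. A value of $\lambda_0$ that suits the proxy can then exclude every solution available to the large model.

The factor $m$ comes from the entrywise form of the AdamW constraint. The normalized matrices in our construction have operator norm $O(\sqrt\Psi)$ for every $m$, so a constraint on operator norms would not charge for extra channels.

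Several limitations remain. The constructions show that the lower bound cannot be improved using only the size of the weights, but AdamW may need more than this to find a solution. The factor $m$ needs either a continuum of inputs with worst-case error or a bound on sensitivity. With LayerNorm, our Jacobian bound applies only at inputs where the residual features have variance bounded below. We do not treat attention or SGD.

## A Related Works

Transfer across width goes back to Ref. [2], and the $1/L$ residual scaling used here follows CompleteP [3]. Ref. [4] argues that the AdamW timescale should be held fixed as a model grows. Ref. [1] combines these ideas for GNNs. Its analysis concerns initialization and the first update, whereas our bounds hold at every step.

Xie and Li [5] show that if full-batch AdamW converges, with $\beta_1\le\beta_2$ and a suitable schedule, its limit is a KKT point of the loss on the box $\|\theta\|_\infty\le1/\lambda$. Ref. [6] uses an invariant box to obtain scaling limits for transformers. Lemma 1 is a version of this known confinement.

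The closest result on expressivity is that of Rauchwerger, Jegelka and Levie [7]. Using the weak regularity lemma, they prove that fixed-depth MLPs with entrywise bounded, width-normalized weights are not universal. We allow arbitrary depth, exhibit an explicit graph task, and find the weight size at which it becomes solvable.

Over-squashing [8] is usually quantified through derivatives involving one pair of nodes [9, 10, 11]. Ref. [10] bounds the norm of a Jacobian block in terms of the largest weight, the width and the depth. Ref. [11] derives necessary conditions on operator norms and depth from a Hessian bound. The case $k=1$ of Prop. 2 is of this familiar type, and resembles a Lieb–Robinson bound [14]. A bound on a norm does not count the channels that pass. The factor $m$ comes from taking $k$ of order $Nm$. Loukas [12] obtains tradeoffs between width and depth from communication complexity. Our bound allows exact real arithmetic and unlimited width.

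Several tools are borrowed. Conjugation by an exponential weight is due to Combes and Thomas [13], and the singular value inequalities are classical [15]. The construction uses the Chebyshev recurrence, as in Ref. [17], and three real mutually unbiased bases [18].

## B Scaling Analysis

We work with the normalized matrices

$$\mathbf E=\frac{\mathbf W^{(0)}}{\sqrt{n_0}},\quad \mathbf B=\frac{\tilde{\mathbf W}}{\sqrt D},\quad \mathbf U=\frac{\mathbf W_1}{\sqrt D},\quad \mathbf V=\frac{\mathbf W_2}{2\sqrt D},\quad \mathbf O=\mathbf W^{(L+1)},$$

and omit the layer index. In a network of radius $R$, each is a regular part (subscript $0$) plus a perturbation (prefix $\Delta$). The definitions and a count of entries give these upper bounds.

| | $\mathbf E$ | $\mathbf B$ | $\mathbf U$ | $\mathbf V$ | $\mathbf O$ |
|---|---|---|---|---|---|
| Operator norm of regular part | $3$ | $3$ | $4$ | $2$ | $3\sqrt m$ |
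| Frobenius norm of perturbation | $R$ | $R$ | $2R$ | $R$ | $R\sqrt m$ |

### B.1 Radius of the Iterates

**Lemma 1 (AdamW Radius).** *Let $\theta_0$ be regular, and let*

$$\theta_t=(1-\eta_t\lambda)\theta_{t-1}-\eta_t\frac{\hat g_t}{\sqrt{\hat v_t}+\epsilon}\qquad(t\ge1),$$

*where $\hat g_t,\hat v_t$ are the bias-corrected moments of any gradient sequence. Suppose $0\le\eta_t\le\eta_0/\sqrt D$, $0\le\eta_t\lambda\le1$ and $\beta_1^2<\beta_2<1$. Then $\theta_t$ has radius $K\min\{\sqrt D/\lambda,\ \eta_0t\}$.*

*Proof.* Put $\zeta=\beta_1^2/\beta_2$. In each coordinate, Cauchy–Schwarz gives

$$|\hat g_t|\le K\,\frac{\sqrt{(1-\zeta^t)(1-\beta_2^t)}}{1-\beta_1^t}\sqrt{\hat v_t}\le K\sqrt{\hat v_t},$$

where the last step uses $\zeta^t+\beta_2^t\ge2\beta_1^t$. Write $\theta_t=\theta_0\prod_{i=1}^t(1-\eta_i\lambda)+\Delta_t$. The first term is regular. The second satisfies $\Delta_0=0$ and $\|\Delta_t\|_\infty\le(1-\eta_t\lambda)\|\Delta_{t-1}\|_\infty+K\eta_t$. By induction, $\|\Delta_t\|_\infty\le K\min\{1/\lambda,\sum_{i=1}^t\eta_i\}$. ∎

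### B.2 Jacobian Bounds

Let $\mathbf J$ be the Jacobian of $\mathbf Z$ with respect to $\mathbf X$, computed by backpropagation. Where $\phi'$ is undefined, any value in $[-1,1]$ may be used. This is the true Jacobian almost everywhere, and everywhere if $\phi$ is $C^1$. A *potential* is a real function on the nodes that changes by at most one along each edge.

**Proposition 2 (Singular Values and Minors).** *Fix a network of radius $R$, a graph, an input, an integer $k\ge1$ and a real $r>0$. Let $\xi$ be either of the following:*

1. *$s_k(\mathbf J_{S'S})$, where $\mathbf J_{S'S}$ is the block from a node set $S$ to a node set $S'$ at distance at least $r$;*
2. *$|\det\mathbf J'|^{1/k}$, where $\mathbf J'$ is a $k\times k$ submatrix with rows at nodes $u_1,\dots,u_k$ and columns at nodes $v_1,\dots,v_k$, and $\sum_i(\psi(u_i)-\psi(v_i))\ge kr$ for some potential $\psi$.*

*Put $b=3+R\min\{1,\sqrt{N/k}\}$ and $\Gamma=(R+3)^2\sqrt m$. If $r\ge b$, then*

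$$\xi\le\Gamma\Big(1+\frac{2b^2}L\Big)^L\Big(\frac{eb}r\Big)^r\le\Gamma e^{2b^2}\Big(\frac{eb}r\Big)^r.\tag{4}$$

*Proof.* Let $\pi_k(A)$ be the product of the $k$ largest singular values of $A$, and let $\|A\|_{(k)}$ be their sum. We use the following facts [15]. The function $\pi_k$ is submultiplicative, does not increase on passing to a submatrix, and equals $|\det|$ on $k\times k$ matrices. The function $\|\cdot\|_{(k)}$ is a norm, bounded by both $k\|A\|$ and $\sqrt k\|A\|_F$. Since $s_i(I+A)\le1+s_i(A)$, the AM–GM inequality gives

$$\pi_k(I+A)^{1/k}\le1+\|A\|_{(k)}/k.\tag{5}$$

In case 1, take $\psi(u)=\min\{\operatorname{dist}(u,S),r\}$. For $z\ge1$, let $\mathbf J_z$ be $\mathbf J$ with its $(u,v)$ block multiplied by $z^{\psi(u)-\psi(v)}$. In both cases,

$$\xi\le z^{-r}\pi_k(\mathbf J_z)^{1/k}.\tag{6}$$

The map $\mathbf J\mapsto\mathbf J_z$ is conjugation by a diagonal matrix on the nodes, so we may apply it layer by layer. It leaves nodewise maps unchanged. It replaces $\mathbf P$ by a matrix $\mathbf P_z$ with $|(\mathbf P_z)_{uv}|\le z|\mathbf P_{uv}|$. Hence $\|\mathbf P_z\|\le z$ and $\|\mathbf P_z\|_F\le z\sqrt N$. Put $N'=\min\{k,N\}$ and $b_0=R\sqrt{N'/k}=b-3$.

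**Encoder and Decoder.** Their factors $\sqrt D$ and $1/\sqrt D$ cancel. Together they contribute at most $\|\mathbf E\|\|\mathbf O\|\le\Gamma$ to $\pi_k(\mathbf J_z)^{1/k}$.

**Message Passing Layers.** The conjugated Jacobian is $I+L^{-1}\mathbf P_z\otimes\mathbf B^T$. The matrix $\mathbf P_z\otimes\Delta\mathbf B^T$ has operator norm at most $zR$ and Frobenius norm at most $zR\sqrt N$. Therefore

$$\|\mathbf P_z\otimes\mathbf B^T\|_{(k)}\le3zk+zR\sqrt{kN'}=zbk .$$

**MLP Layers.** The Jacobian is $I+L^{-1}A$, where $A$ is block diagonal over nodes. Up to transposition, its block at $u$ is $\mathbf U\Sigma_u\mathbf V$ for a diagonal matrix with $\|\Sigma_u\|\le1$. Split this block as

$$\Delta\mathbf U\,\Sigma_u\Delta\mathbf V+\big(\mathbf U_0\Sigma_u\Delta\mathbf V+\Delta\mathbf U\,\Sigma_u\mathbf V_0\big)+\mathbf U_0\Sigma_u\mathbf V_0 .$$

The singular values of the first term sum to at most $\|\Delta\mathbf U\|_F\|\Delta\mathbf V\|_F\le2R^2$. The second term has Frobenius norm at most $8R$. The third has operator norm at most $8$. The $k$ largest singular values of a block diagonal matrix come from at most $N'$ blocks, so

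$$\|A\|_{(k)}\le2R^2N'+8R\sqrt{kN'}+8k=2(b_0+2)^2k\le2b^2k .$$

Multiplying the bounds from Eqn. 5 over all layers gives $\pi_k(\mathbf J_z)^{1/k}\le\Gamma(1+2b^2/L)^Le^{zb}$. Now take $z=r/b$ in Eqn. 6. ∎

Suppose parameter-free LayerNorm is applied before each branch. On a row whose entries have standard deviation at least $\varsigma\in(0,1]$, its Jacobian has norm at most $1/\varsigma$. At inputs where all such rows satisfy this bound, the same proof gives Prop. 2 with $b/\varsigma$ in place of $b$.

**Lemma 3 (Solving for the Radius).** *In the setting of Prop. 2, without assuming $r\ge b$, let $r$ be large and suppose $\xi\ge\Gamma e^{-4r}$. Then $R^2\min\{1,N/k\}$ is at least $(\frac14-o(1))\,r\log r$ and at least $c\,\Psi(r,L)$.*

*Proof.* Put $n=L/r$. We have

$$\Big(1+\frac{2b^2}L\Big)^{n}\ge e^{-5}\,\frac rb.\tag{7}$$

This is trivial if $b>r$, and otherwise follows by taking $r$th roots in Eqn. 4.

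Taking logarithms gives $2b^2/r\ge\log(r/b)-5$. If $b^2\le r\log r$, it follows that

$$b^2\ge\frac r4\,(\log r-\log\log r-10),$$

and this also holds if $b^2>r\log r$. In particular $b\to\infty$, so $R^2\min\{1,N/k\}=(b-3)^2=(1-o(1))b^2$. This proves the first bound.

For the second, put $\omega=r^{1/(2n+1)}$ and $x=n(1-1/\omega)$. Then $\Psi=L(\omega-1)=r\omega x$. With $\delta=2b^2/\Psi$ we have $r/b=\omega^n\sqrt{2/(\delta x)}$. If $\delta\le1/2$, then

$$\Big(1+\frac{2b^2}L\Big)^n=\big(1+\delta(\omega-1)\big)^n\le\omega^n\Big(1-\frac{x}{2n}\Big)^n\le\omega^ne^{-x/2}.$$

Eqn. 7 then gives $\delta\ge2e^{-10}e^x/x\ge2e^{-9}$. In all cases $b^2\ge e^{-9}\Psi$. ∎

**Corollary 4 (Effective Rank).** *Let $S,S'$ be node sets at distance at least $r$ in any graph, with $r$ large and $(R+3)^2\sqrt m\le e^{3r}$. For a network of radius $R$, at most $(4+o(1))NR^2/(r\log r)$ singular values of $\mathbf J_{S'S}$ exceed $e^{-r}$.*

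*Proof.* If there are $k\ge1$ such singular values, apply Lemma 3 to $\xi=s_k(\mathbf J_{S'S})$. ∎

### B.3 Lower Bound for Aggregation

**Theorem 5 (Lower Bound).** *Let $r$ be large and $m\le e^r$. Suppose a network of the form in Eqn. 1, with radius $R$, any width and any 1-Lipschitz activation, solves $\mathcal T(m,r,q)$. Then $L\ge r$, and*

$$R^2\ge c\,m\,\Psi(r,L)\qquad\text{and}\qquad R^2\ge\Big(\frac14-o(1)\Big)\frac q{q+1}\,m\,r\log r .$$

*The $o(1)$ term depends only on $r$.*

*Proof.* If $L<r$, the output at $u$ does not depend on $\mathbf x_{u\pm r}$, so the task is not solved. For $L\ge r$ and $\omega$ as in Lemma 3, we have $\Psi\le L\omega\log\omega\le\frac12r^{4/3}\log r\le r^2$. We may therefore assume $R^2\le mr^2$, which gives

$$\Gamma\le16r^2e^{3r/2}.\tag{8}$$

Mollifying $\phi$ keeps it 1-Lipschitz and changes the outputs on the cube by arbitrarily little. So we may assume that $\phi$ is smooth and that the error is at most $2/(3q)$.

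**A Map Close to the Identity.** Set all inputs outside nodes $1,\dots,2rq$ to zero, and put $k=2rqm$. The network defines a smooth map $f:[-1,1]^k\to\mathbb R^k$, whose $v$th block is the output at node $v+r$. The correct answer is $Mx$, where $(Mx)_v=x_v+x_{v+2r}$ and $x_v=0$ for $v>2rq$.

Thus $M=I+T$ for a shift $T$ with $T^q=0$. It follows that $\det M=1$ and $M^{-1}=\sum_{i<q}(-T)^i$. The map $h=M^{-1}f$ then satisfies $\|h(x)-x\|_\infty\le2/3$ on the cube.

**A Large Minor.** For $y\in[-\frac13,\frac13]^k$, the map $x\mapsto y+x-h(x)$ sends $[-1,1]^k$ into itself. By Brouwer's theorem it has a fixed point, at which $h(x)=y$. The image of $h$ therefore has volume at least $(2/3)^k$. By the area formula, this volume is at most the integral of the absolute Jacobian determinant of $h$ over the cube. So at some input the Jacobian $\mathbf J'$ of $f$ satisfies $|\det\mathbf J'|^{1/k}\ge1/3$.

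**Conclusion.** With $\psi(u)=u$, the matrix $\mathbf J'$ falls under case 2 of Prop. 2. By Eqn. 8, $1/3\ge\Gamma e^{-4r}$ for large $r$. Both bounds now follow from Lemma 3 and

$$\frac Nk\le\frac{(1+1/q)(1+1/r)}m.\qquad∎$$

### B.4 Matching Construction

To match the lower bound, a network must nearly saturate the Frobenius norm bounds on its MLP matrices. Most of their entries must then be close to the largest allowed size. We arrange this by storing features in mutually unbiased bases.

Let $m=4^p$ and $D=md$, where $d$ is a power of two. Let $H$ be a $4\times4$ Hadamard matrix whose first row is all ones, and put

$$Q_0=(H/2)^{\otimes p},\qquad Q_1=\big(\operatorname{diag}(-1,1,1,1)\,H/2\big)^{\otimes p}.$$

Both matrices are orthogonal, and $Q_0^TQ_1=(I-\frac12\mathbf 1\mathbf 1^T)^{\otimes p}$. Hence all entries of $Q_0$, $Q_1$ and $Q_0^TQ_1$ are $\pm m^{-1/2}$.

Let $h_0,\dots,h_{d-1}$ be the rows of a $d\times d$ Hadamard matrix, with $h_0$ all ones. Define the $m\times D$ matrices

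$$F_j=d^{-1/2}\,h_j\otimes Q_{j\bmod2},\qquad G=d^{-1/2}\,h_0\otimes I_m .$$

Then $F_iF_j^T=\delta_{ij}I_m$ and $GG^T=I_m$. The entries of $F_j$ are $\pm D^{-1/2}$. The entries of $F_j^TG$, and those of $F_i^TF_j$ for odd $i-j$, are $\pm\sqrt m/D$.

We keep the residual stream in the form $\sqrt D\sum_j\mathbf Y_jF_j$, and call $\mathbf Y_j\in\mathbb R^{N\times m}$ *register* $j$.

**Lemma 6 (Register Operations).** *Let $\rho=R/\sqrt m\ge1$. The following can be done with all weights bounded by $R/\sqrt D$ in absolute value.*

1. *The encoder writes $\mathbf X$ to register $0$ and zero to the others. The decoder outputs any chosen register.*
2. *A message passing step adds $(\nu/L)\mathbf P\mathbf Y_i$ to $\mathbf Y_j$, for odd $i-j$ and $|\nu|\le\rho$.*
3. *With the identity activation, each quarter of the hidden units of an MLP step adds $L^{-1}\sum_i\mu_i\mathbf Y_i$ to a chosen register, for any $\mu$ with $\|\mu\|_1\le\rho^2/2$. With ReLU, two quarters together do the same.*

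*Proof.* For item 1, take $\mathbf E=F_0$ and $\mathbf O=F_j^T$. The weights have size $\sqrt{m/D}$ and $1/\sqrt D$. For item 2, take $\mathbf B=\nu F_i^TF_j$, so that $\tilde{\mathbf W}$ has entries of size $|\nu|\sqrt{m/D}$.

For item 3, give the quarter the $D\times D$ blocks

$$\mathbf U=\frac2\rho\sum_i\mu_iF_i^TG,\qquad\mathbf V=\frac\rho2\,G^TF_j,$$

where $j$ is the chosen register. Then $\mathbf U\mathbf V=\sum_i\mu_iF_i^TF_j$. The entries of $\sqrt D\,\mathbf U$ and $2\sqrt D\,\mathbf V$ have size at most $\rho\sqrt{m/D}=R/\sqrt D$. For ReLU, give a second quarter the blocks $-\mathbf U$ and $-\mathbf V$, and use $\phi(x)-\phi(-x)=x$. ∎

**Theorem 7 (Construction).** *Let $r$ be large, $m$ a power of four, and $L=nr$ for an integer $n\ge1$. Let $D=md$, where $d>r$ is a power of two. There is a network with the identity activation and $\|\theta\|_\infty\le R/\sqrt D$ that has zero error on $\mathcal T(m,r,q)$ for every $q$, where*

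$$R^2\le C\,m\,\Psi(r,L).$$

*If $n/\log r\to\infty$, one may take $R^2\le(\frac14+o(1))\,mr\log r$. If $n=1$, one may take $D=4m$. All these statements hold for ReLU with $R^2$ doubled.*

*Proof.* **The Recurrence.** Starting from $\mathbf Y_0=\mathbf X$, we will compute

$$\mathbf Y_{j+1}=3\mathbf P\mathbf Y_j-\mathbf Y_j-\chi_j\mathbf Y_{j-1},\qquad\chi_0=0,\quad\chi_1=2,\quad\chi_j=1\ \ (j\ge2).\tag{9}$$

At nodes $2\le u\le N-3$, the operator $3\mathbf P-I$ sums over the two neighbors. By induction, $(\mathbf Y_j)_u=\mathbf x_{u-j}+\mathbf x_{u+j}$ for $j\ge1$ and $j+1\le u\le N-2-j$. Thus $\mathbf Y_r$ is correct at every target.

**One Hop.** Each step of Eqn. 9 takes $n$ layers. We write a faint copy of the result into the empty register $j+1$ and then amplify it. Put $\omega=r^{1/(2n+1)}$, and

$$n_1=\Big\lceil\frac n{\log r}\Big\rceil,\quad n_2=n-n_1+1,\quad\kappa=\frac{\omega^nn}{n_1},\quad1+a=\kappa^{1/n_2},\quad\nu=\frac{3L}{\kappa n_1}=3\omega^{n+1}.$$

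In layers $1,\dots,n_1$ of the hop, the message passing step adds $(\nu/L)\mathbf P\mathbf Y_j$ to register $j+1$. The MLP step in those layers adds $-\frac{\nu}{3L}(\mathbf Y_j+\chi_j\mathbf Y_{j-1})$. In layers $n_1,\dots,n$, the MLP step also multiplies the resulting content of the register by $1+a$. The final content is the right side of Eqn. 9 times $\kappa n_1\nu/(3L)=1$.

Each MLP step has coefficients with $\|\mu\|_1\le aL+(1+a)\nu$. We divide them equally among the four quarters. Since $\nu\ge1$, Lemma 6 applies with

$$\rho^2=\max\Big\{\nu^2,\ \frac{aL+(1+a)\nu}2\Big\}.\tag{10}$$

For ReLU we use two pairs of quarters, and twice this value suffices.

It remains to estimate Eqn. 10. Note that $\nu^2=9r\omega$ and $\Psi=L(\omega-1)\ge L\log\omega\ge\frac13r\log r$.

**Few Layers per Hop.** Suppose $n\le\log r$. Then $n_1=1$ and $1+a=\omega n^{1/n}\le\frac32\omega$. Also $\omega\ge e^{1/3}$, so $L\omega=O(\Psi)$. Hence $aL$ and $\nu^2$ are $O(\Psi)$. Finally $(1+a)\nu\le\frac92\omega^{n+2}\le\frac92r$. So $\rho^2=O(\Psi)$.

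**Many Layers per Hop.** Suppose $n>\log r$. Then $\omega\le e^{1/2}$, so $\nu^2=O(r)$. Moreover $\kappa\le\sqrt r\log r$ and $n_2\ge n(1-1/\log r)$, which gives

$$\log(1+a)\le\Big(\frac12+o(1)\Big)\frac{\log r}n .$$

Hence $aL=O(r\log r)$ and $(1+a)\nu=O(\sqrt r)$, and again $\rho^2=O(\Psi)$. If $n/\log r\to\infty$, then $aL\le(\frac12+o(1))r\log r$, and Eqn. 10 gives the constant $\frac14$.

**Four Registers.** Suppose $n=1$. Take $d=4$ and index registers modulo four, which preserves parity. Use two quarters for the MLP step above. For $j\ge1$, use the other two to erase register $j-1$ by adding $-\mathbf Y_{j-1}$ to it. All quarters read the same state, so these operations do not interfere. Register $j+1$ is then empty whenever it is needed. Erasure has $\|\mu\|_1=L=O(\Psi)$, so $\rho^2=O(\Psi)$ still suffices for either activation. ∎

### B.5 Consequences for Weight Decay

**Corollary 8 (Limits of Transfer).** *Run AdamW as in Lemma 1 on the network in Eqn. 1.*

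1. *Let $\lambda=\lambda_0\sqrt D$, let $r$ be large and let $m\le e^r$. At any width and depth, iterate $t$ can solve $\mathcal T(m,r,q)$ only if*
$$mr\log r\le(4+o(1))(1+1/q)\,K^2\min\{\lambda_0^{-2},\ \eta_0^2t^2\}.$$
2. *Let $L$ be large, let $D$ be a power of four with $4\le D\le e^L$, and let $\phi$ be the identity or ReLU. An iterate can solve $\mathcal T(D/4,L,1)$ only if $\lambda\le CKL^{-2/3}$. Conversely, if $\lambda\le cL^{-2/3}$, the box $\|\theta\|_\infty\le1/\lambda$ contains a network with zero error.*

*Proof.* Item 1 combines Lemma 1 with Thm. 5. For item 2, note that $\Psi(L,L)=L^{4/3}-L$. Lemma 1 and Thm. 5 give $K^2D/\lambda^2\ge cDL^{4/3}$. Thm. 7 with $n=1$ gives an exact solution with $\|\theta\|_\infty\le CL^{2/3}$. ∎

### B.6 Other Input Distributions

**Remark 9 (Mean Squared Error).** *Consider $\mathcal T(m,r,1)$ with $r$ large, $m\le e^r$ and iid standard Gaussian inputs. Suppose a network of radius $R$ has mean squared error at most $1/20$ per target entry. Suppose also that the average of $\mathbb E\|\nabla_{\mathbf X}\mathbf Z_{ui}\|_F^2$ over target entries is at most $\Lambda^2$, where $\Lambda\ge1$. Then*

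$$R^2\ge c\,\max\{1,\ m/\Lambda^2\}\,r\log r .$$

*For the identity activation, the first hypothesis implies the second with $\Lambda^2=3$.*

*Proof.* As before we may assume $R^2\le mr^2$, so Eqn. 8 holds. Let $S=\{1,\dots,\lfloor r/2\rfloor\}$, $S'=S+r$ and $k_0=m|S|$. These sets are at distance at least $r/2$, and $S'$ contains at least a fifth of the targets. So the total expected squared error on $S'$ is at most $k_0/4$, and $\mathbb E\|\mathbf J_{S'S}\|_F^2\le5k_0\Lambda^2$.

Gaussian integration by parts and Cauchy–Schwarz give

$$\mathbb E\operatorname{Tr}\mathbf J_{S'S}=\sum_{u\in S'}\sum_{i=1}^m\mathbb E[\mathbf Z_{ui}\mathbf X_{u-r,i}]\ge k_0-\frac{k_0}2=\frac{k_0}2 .$$

For any $k$, we have $\operatorname{Tr}\mathbf J_{S'S}\le\sqrt{k-1}\,\|\mathbf J_{S'S}\|_F+k_0\,s_k(\mathbf J_{S'S})$. Take $k=\lceil k_0/(80\Lambda^2)\rceil$. The first term then has mean at most $k_0/4$, so $s_k(\mathbf J_{S'S})\ge1/4$ at some input. By Eqn. 8, $1/4\ge\Gamma e^{-2r}$. Apply Lemma 3 with distance $r/2$, and use $k/N\ge cm/\Lambda^2$.

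For a linear network, $\|\nabla_{\mathbf X}\mathbf Z_{ui}\|_F^2=\mathbb E\mathbf Z_{ui}^2$. The average of this is at most $(\sqrt2+\sqrt{1/20})^2<3$. ∎

On a finite input set, a nonlinear network can pack many features into one real number. The product of $m$ and $r\log r$ can then be replaced by their sum.

**Remark 10 (Binary Inputs).** *Let $r$ be large and restrict the inputs to $\{\pm1\}^{N\times m}$. At a suitable width and depth, a ReLU network of radius $R$ with $R^2\le C(m+r\log r)$ has zero error on $\mathcal T(m,r,q)$.*

*Proof.* Use $O(m+r)$ registers of one channel each, so that $\rho=R$. The encoder stores $\sum_i8^{1-i}\mathbf X_{ui}$ in one register and $\mathbf X_{u1}$ in another, which needs only $R\ge2\sqrt m$. In the first half of the layers, apply the construction of Thm. 7 to the first register, with more than $\log r$ layers per hop. This needs $R^2=O(r\log r)$. Each target then holds $w_1=\sum_i8^{1-i}y_i$, where $y_i\in\{-2,0,2\}$ are its desired outputs.

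The constant $1=\phi(\mathbf X_{u1})+\phi(-\mathbf X_{u1})$ is available. Define $w_{i+1}=8(w_i-y_i)$. Since $|w_i-y_i|\le2/7$,

$$y_i=2\big[\phi(w_i-\tfrac12)-\phi(w_i-\tfrac32)-\phi(-w_i-\tfrac12)+\phi(-w_i-\tfrac32)\big].$$

Decoding therefore takes $O(m)$ ReLU gates, each with boundedly many bounded coefficients, and each adding to a register that it does not read.

With one-channel registers, all hidden units in a quarter receive the same input. The blocks in Lemma 6, with either sign of $\mathbf V$, then add $\pm L^{-1}\phi(\sum_i\mu_i\mathbf Y_i)$ to a register whenever $\|\mu\|_1\le R^2/2$. So each gate takes $O(\lceil L/R^2\rceil)$ layers. For $R^2\ge Cm$ and $L$ large enough, all gates fit in the second half of the layers. The decoder reads the registers holding $y_1,\dots,y_m$. ∎
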